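\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\nodes}{\mathit{nodes}}
\newcommand{\len}{\mathit{len}}
\newcommand{\back}{\mathit{back}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}

\title{Ride Sharing with Unlimited Capacity and Intermediate Stops:\\
The Threshold on Fixed Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vehicle of unlimited capacity has to travel at minimum cost between two given nodes of an undirected graph, visiting the stops of each request in a prescribed order. For requests with two stops, Fanelli and Greco gave polynomial algorithms on paths and cycles. We determine how many stops a request may have before tractability is lost. With at most three stops, the problem is polynomial on the subdivisions of every fixed graph, and the degree of the polynomial is $2^{O(k)}$ if that graph has $k$ edges. With four stops, it is $\mathbf{NP}$-hard already on paths with unit costs, where it has no polynomial-time approximation scheme unless $\mathbf{P}=\mathbf{NP}$. Three stops are $\mathbf{NP}$-hard on weighted trees with logarithmically many leaves, so the degree cannot be lowered to $2^{o(k)}$ unless $\mathbf{NP}\subseteq\mathbf{SUBEXP}$.
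\end{abstract}

\section{Introduction}

Pickup and delivery problems ask for a cheapest way of moving objects through a network. Nearly all their variants are intractable in general, and a long line of research has looked for networks on which a single vehicle can be routed optimally in polynomial time (see Section~\ref{sec:related}).

Fanelli and Greco~\cite{FG} did this for a vehicle of \emph{unlimited capacity}. Their vehicle walks between two given nodes of an undirected graph and may revisit nodes freely. A request $(s,t)$ is satisfied as soon as some visit to $s$ is followed by a visit to $t$. They showed that an optimal ride can be computed in polynomial time on paths and cycles, and that the problem is $\mathbf{NP}$-hard on trees of maximum degree~3.

This classification varies the network and keeps the form of the requests fixed. An object, however, may have to make a stop on its way, as when a document is collected, signed, and then delivered. A request is then a sequence of \emph{stops} that must occur in the ride in the given order. This is a stronger condition than satisfying each pair of stops separately (Example~\ref{ex:three}).

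The question addressed here is how many stops a request may have before tractability is lost. The answer is three on paths and cycles, and it is three on networks of any other fixed shape as well. Say that a network has \emph{topology} $H$ if it is a subdivision of the graph $H$. Let $k$ be the number of edges of $H$, let $n$ be the number of nodes of the network, and let $\|\R\|$ be the size of the instance. We prove the following.

\begin{itemize}
\item[$\blacktriangleright$] With at most \emph{three} stops per request, an optimal ride can be computed in time $\|\R\|^{2^{O(k)}}$, which is polynomial for every fixed topology (Theorem~\ref{thm:main}). On paths, $O(n^7)$ arithmetic operations suffice (Theorem~\ref{thm:path}).

\item[$\blacktriangleright$] With \emph{four} stops, the problem is $\mathbf{NP}$-hard on every fixed topology, including paths. It has no polynomial-time approximation scheme unless $\mathbf{P}=\mathbf{NP}$, even with unit costs (Theorem~\ref{thm:four}).

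\item[$\blacktriangleright$] The doubly exponential dependence on $k$ is necessary: for three stops, time $\|\R\|^{2^{o(k)}}$ is impossible unless $\mathbf{NP}\subseteq\mathbf{SUBEXP}=\bigcap_{\varepsilon>0}\mathbf{DTIME}(2^{n^\varepsilon})$. The reason is that the problem is $\mathbf{NP}$-hard on weighted trees with $O(\log n)$ leaves. On trees with unit costs, it is $\mathbf{W[1]}$-hard in the number of leaves (Theorem~\ref{thm:lower}).
\end{itemize}

The same results hold for the shortest walk between two given nodes that executes a partially ordered set of tasks, with the height of the order in place of the number of stops (Fact~\ref{fact:prec}).

Section~\ref{sec:scenarios} defines the model and treats four stops. Sections~\ref{sec:paths} and~\ref{sec:topologies} give the algorithms for paths and for fixed topologies, and Section~\ref{sec:lower} gives the matching lower bound. Earlier work is discussed in Section~\ref{sec:related}, and open questions in Section~\ref{sec:conclusion}.

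\section{Ride Sharing Scenarios with Several Stops}\label{sec:scenarios}

\subsection{Formal Framework}

We extend the notation of~\cite{FG}. Throughout, $G=(V,E,w)$ is a connected simple undirected graph with $n\geq2$ nodes and positive rational edge costs, written in binary. For a set of edges or a path, $w(\cdot)$ is its total cost. Topologies are connected simple graphs with at least one edge.

A \emph{ride} is a walk $\pi=\pi_1,\dots,\pi_{\len(\pi)}$ in $G$, and its cost $w(\pi)$ counts every traversal of an edge. We write $\pi[i,i']$ for the part between time steps $i$ and $i'$, and $\nodes(\pi)$ for the set of visited nodes. If $\pi'$ starts where $\pi$ ends, then $\pi\pi'$ is their concatenation.

A \emph{request} is a sequence $(v_1,\dots,v_j)$ of nodes, not necessarily distinct, called its \emph{stops}. A ride $\pi$ \emph{satisfies} it if there are time steps $i_1\leq\dots\leq i_j$ with $\pi_{i_t}=v_t$ for all $t$. We then say that $v_t$ is \emph{matched} at $i_t$. An \emph{$\ell$-stop scenario} is a tuple $\R=\langle G,(s_0,t_0),\C\rangle$, where $s_0,t_0\in V$ and $\C$ is a set of requests with at most $\ell$ stops each. Repeating the last stop does not change a request, so we may assume that there are exactly $\ell$. A ride is \emph{feasible} if it goes from $s_0$ to $t_0$ and satisfies all requests, and \emph{optimal} if it is a cheapest feasible ride. The case $\ell=2$ is the problem of~\cite{FG}.

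\begin{example}\label{ex:three}
Let $G$ be the path $1,2,3,4$ with unit costs, let $s_0=t_0=1$, and let $\C=\{(3,2,4)\}$. The ride $1,2,3,4,3,2,1$ satisfies the pairs $(3,2)$, $(2,4)$ and $(3,4)$, but it is not feasible. The ride $1,2,3,2,3,4,3,2,1$ is optimal. \hfill$\lhd$
\end{example}

\begin{fact}\label{fact:unit}
Replacing an edge of integer cost $c$ by a path of $c$ unit edges preserves the topology and the optimal cost. Feasible rides can be converted in both directions without increasing their cost.
\end{fact}
\begin{proof}
The new nodes are not stops. Hence a part of a ride that enters the new path and comes back without reaching its other end can be deleted.
\end{proof}

Requests also express general precedence constraints. Consider a partially ordered set of tasks, each located at a node. A ride \emph{executes} the tasks if each can be assigned a visit to its location so that no task is assigned an earlier time step than one of its predecessors.

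\begin{fact}\label{fact:prec}
A ride executes the tasks if and only if it satisfies the sequence of locations of every chain.
\end{fact}
\begin{proof}
Necessity is clear. For sufficiency, consider for each chain the earliest time step at which its last stop can be matched. Assign to a task $x$ the largest of these values over the chains ending in $x$. This respects the order, since a chain ending in a predecessor of $x$ can be extended by $x$.
\end{proof}

Conversely, a set of requests is a disjoint union of chains. For fixed $\ell$, orders whose chains have at most $\ell$ tasks are therefore polynomially equivalent to $\ell$-stop scenarios on the same graph.

\subsection{Complexity with Four Stops}

We start with the negative side of the threshold.

\begin{theorem}\label{thm:four}
For every fixed topology $H$, computing an optimal ride for 4-stop scenarios of topology $H$ is $\mathbf{NP}$-hard, and there is no polynomial-time approximation scheme unless $\mathbf{P}=\mathbf{NP}$. This holds even with unit costs.
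\end{theorem}

\begin{proof}
Minimum vertex cover on cubic graphs is $\mathbf{NP}$-hard and has no polynomial-time approximation scheme unless $\mathbf{P}=\mathbf{NP}$~\cite{AK}. Let $\hat G$ be a cubic graph on $\{1,\dots,\nu\}$. We first take $G$ to be the path
\[
L,\ l_1,r_1,\ l_2,r_2,\ \dots,\ l_\nu,r_\nu,\ R,
\]
with $s_0=L$ and $t_0=R$. Each edge $e_v=\{l_v,r_v\}$ costs 1. The other edges are \emph{long} and cost 4, so $w(E)=5\nu+4$. The requests are
\begin{itemize}
\item $(R,L)$;
\item $(r_v,l_v,r_v,L)$ and $(R,l_v,r_v,l_v)$, for each vertex $v$ of $\hat G$;
\item $(r_u,l_u,r_v,l_v)$, for each edge $\{u,v\}$ of $\hat G$ with $u<v$.
\end{itemize}
Put $c(x)=3w(E)+2(\nu+x)=17\nu+12+2x$. We show that there is a vertex cover of size at most $x$ if and only if there is a feasible ride of cost at most $c(x)$.

\smallskip
($\Rightarrow$) Let $S$ be a vertex cover. Make three passes, from $L$ to $R$, back to $L$, and again to $R$. For $v\in S$, traverse $e_v$ three times in pass~1 and three times in pass~3. For $v\notin S$, traverse it three times in pass~2. This ride costs $c(|S|)$ and satisfies the requests of the first two kinds. Consider an edge $\{u,v\}$ with $u<v$. If $u\in S$, match $r_u,l_u$ in pass~1 and $r_v,l_v$ in pass~2. If $v\in S$, use passes 2 and~3 instead.

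\smallskip
($\Leftarrow$) A feasible ride $\pi$ satisfies $(R,L)$, so it can be cut into three passes going from $L$ to $R$, from $R$ to $L$, and from $L$ to $R$. Let $Z_i$ be the set of edges that pass $i$ traverses more than once, hence at least three times. Then $w(\pi)\geq3w(E)+2\sum_iw(Z_i)$.

Call $v$ \emph{spoiled} if one of the two long edges next to $e_v$ is in some $Z_i$. If $v$ is not spoiled, then each pass first stays strictly on one side of $e_v$, then stays in $\{l_v,r_v\}$, and then stays strictly on the other side. For unspoiled vertices this has three consequences.

\begin{enumerate}
\item[(a)] $e_v\in Z_1\cup Z_2$. In pass~3, no visit to $L$ follows a visit to $r_v$. So the first three stops of $(r_v,l_v,r_v,L)$ are matched in passes 1 and~2. If $e_v\notin Z_1\cup Z_2$, then the visits of these passes to $e_v$ read $l_v,r_v,r_v,l_v$, which does not contain $r_v,l_v,r_v$.

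\item[(b)] $e_v\in Z_2\cup Z_3$. This follows in the same way from $(R,l_v,r_v,l_v)$.

\item[(c)] If $u<v$ are adjacent and both unspoiled, then $e_u\in Z_1$ or $e_v\in Z_3$. Otherwise, in $(r_u,l_u,r_v,l_v)$, the stop $l_u$ cannot be matched in pass~1 and the stop $r_v$ cannot be matched in pass~3. Both are then matched in pass~2, which never visits $r_v$ after $l_u$.
\end{enumerate}

Let $S$ consist of the spoiled vertices and of all $v$ with $e_v\in Z_1\cup Z_3$. By (c), $S$ is a vertex cover. By (a) and (b), the edge $e_v$ of an unspoiled vertex contributes at least 1 to $\sum_iw(Z_i)$, and at least 2 if $v\in S$. A long edge in some $Z_i$ contributes at least 4 and spoils at most two vertices. Hence $\sum_iw(Z_i)\geq\nu+|S|$, that is, $w(\pi)\geq c(|S|)$.

\smallskip
Let $x^*$ be the size of a minimum vertex cover. Since $\hat G$ is cubic, $x^*\geq\nu/2$ and $\nu\geq4$, so $c(x^*)\leq42x^*$. A ride of cost at most $(1+\varepsilon)c(x^*)$ thus yields a vertex cover of size at most $(1+21\varepsilon)x^*$.

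For an arbitrary topology, replace one edge of $H$ by the above path and give every other edge cost $c(\nu)$. For a ride using such an edge, take $S=\{1,\dots,\nu\}$, so that $w(\pi)\geq c(|S|)$ still holds. Fact~\ref{fact:unit} gives unit costs.
\end{proof}

From now on, all scenarios are 3-stop scenarios.

\section{Optimal Rides on Paths}\label{sec:paths}

An optimal ride may change direction many times. We separate its few long movements, which will be enumerated, from its local reversals, which will be found by a minimum cut. The first two subsections apply to any graph $G$.

\subsection{Sweeps and their normal form}

A \emph{route} $I$ is an oriented simple path in $G$, possibly a single node. A \emph{sweep} of $I$ is a ride from the first to the last node of $I$ that uses only edges of $I$. For nodes $u,v$ of $I$, let $\back_I(u,v)$ be the set of edges of $I$ between $v$ and $u$ if $v$ precedes $u$, and the empty set otherwise.

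\begin{definition}
Let $Z\subseteq E(I)$. The \emph{normal sweep} $N(I,Z)$ follows $I$ from its first to its last node, except that it runs through each component of the graph $(\nodes(I),Z)$ three times: forwards, backwards, and forwards again. Its cost is $w(I)+2w(Z)$.
\end{definition}

These are the rides that Fanelli and Greco~\cite{FG} use in their ``outer'' case, where they merge overlapping backward requests. Our starting point is that this normal form also preserves requests with a third stop.

\begin{lemma}\label{lem:normal}
Let $I$ be a route.
\begin{enumerate}
\item[(1)] $N(I,Z)$ satisfies $(a,b,c)$ if and only if $a,b,c$ lie on $I$ and $\back_I(a,b)\cup\back_I(b,c)\subseteq Z$.
\item[(2)] Let $\sigma$ be a sweep of $I$, and let $Z$ be the set of edges that it traverses backwards. Then $N(I,Z)$ costs at most $w(\sigma)$ and satisfies every request with at most three stops that $\sigma$ satisfies.
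\end{enumerate}
\end{lemma}

\begin{proof}
Any sweep that satisfies $(a,b,c)$ traverses the edges of $\back_I(a,b)\cup\back_I(b,c)$ backwards. This gives necessity in (1).

For sufficiency, let $K$ be the component of $(\nodes(I),Z)$ containing $b$. Match $b$ during the backward run through $K$, or at its only visit if $K=\{b\}$. By that time, the ride has visited all nodes that lie in $K$ or precede it, and $a$ is one of them. From that time on, it visits all nodes that lie in $K$ or follow it, and $c$ is one of them.

In (2), the claim about requests follows from the two paragraphs above. The claim about cost holds because $\sigma$ traverses every edge of $I$, and every edge of $Z$ at least three times.
\end{proof}

Part (2) fails for four stops. The sweep $1,2,1,2,1,2$ satisfies $(2,1,2,1)$, while its normal form $1,2,1,2$ does not.

\subsection{Plans and conflict graphs}

A \emph{plan} is a sequence $I_1,\dots,I_m$ of routes leading from $s_0$ to $t_0$, each starting where the previous one ends. For $Z=(Z_1,\dots,Z_m)$ with $Z_j\subseteq E(I_j)$, let
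\[
\pi(Z)=N(I_1,Z_1)\cdots N(I_m,Z_m).
\]
Suppose that a feasible ride is a concatenation of sweeps of $I_1,\dots,I_m$. Each request splits into consecutive parts that are satisfied by single sweeps. By Lemma~\ref{lem:normal}(2), some $\pi(Z)$ is therefore feasible and no more expensive. We now describe the feasible $Z$, writing $\back_j$ for $\back_{I_j}$. We only consider plans whose routes contain all the stops.

\begin{lemma}\label{lem:conditions}
Let $(a,b,c)$ be a request, let $I_p$ be the first route containing $a$, and let $I_q$ be the last route containing $c$. Then $\pi(Z)$ satisfies the request if and only if one of the following holds:
\begin{enumerate}
\item[(i)] $b\in I_j$ for some $j$ with $p<j<q$;
\item[(ii)] $p=q$, $b\in I_p$, and $\back_p(a,b)\cup\back_p(b,c)\subseteq Z_p$;
\item[(iii)] $p<q$, $b\in I_p$, and $\back_p(a,b)\subseteq Z_p$;
\item[(iv)] $p<q$, $b\in I_q$, and $\back_q(b,c)\subseteq Z_q$.
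\end{enumerate}
\end{lemma}

\begin{proof}
Each condition is sufficient by Lemma~\ref{lem:normal}(1), matching $a$ in sweep $p$ and $c$ in sweep $q$. Conversely, let $a,b,c$ be matched in sweeps $j_1\leq j_2\leq j_3$. Then $p\leq j_1$ and $j_3\leq q$. If $p<j_2<q$, then (i) holds. If $j_2=p$ then $j_1=p$, and if $j_2=q$ then $j_3=q$. In these cases Lemma~\ref{lem:normal}(1) gives (ii), (iii) or (iv).
\end{proof}

Call a condition of the form $D\subseteq Z_j$ a \emph{demand}. If some request is satisfied by no $Z$, we discard the plan, and we ignore the requests satisfied by all $Z$. Every other request is either equivalent to a single demand or is a \emph{choice}. For a choice, $p<q$, the node $b$ lies on both $I_p$ and $I_q$, and the request is equivalent to
\begin{equation}\label{eq:choice}
\back_p(a,b)\subseteq Z_p\quad\text{or}\quad\back_q(b,c)\subseteq Z_q,
\end{equation}
where both edge sets are nonempty.

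The \emph{conflict graph} of the plan has a vertex $(j,e)$ of weight $w(e)$ for each $j$ and each $e\in E(I_j)$. For each choice, it joins every $(p,e)$ with $e\in\back_p(a,b)$ to every $(q,e')$ with $e'\in\back_q(b,c)$. For each single demand $D\subseteq Z_j$, the vertices $(j,e)$ with $e\in D$ are \emph{forced}.

Identify $Z$ with the vertex set $\{(j,e)\mid e\in Z_j\}$. A set covers the edges of a complete bipartite graph exactly when it contains one of the two sides. This gives the following.

\begin{fact}\label{fact:cover}
The ride $\pi(Z)$ is feasible if and only if $Z$ is a vertex cover of the conflict graph that contains all forced vertices. Its cost is $\sum_jw(I_j)$ plus twice the weight of $Z$.
\end{fact}

If the conflict graph is bipartite, a lightest such cover is found by removing the forced vertices and computing one minimum cut. This takes a number of operations cubic in the number of vertices~\cite{AMO}.

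\subsection{An algorithm for paths}

Let $G$ be the path $1,\dots,n$. Let $L$ and $R$ be the smallest and the largest node among $s_0$, $t_0$ and the stops.

\begin{lemma}\label{lem:seven}
Some optimal ride is a concatenation of seven sweeps, the fourth of which has ends $L$ and $R$.
\end{lemma}

\begin{proof}
An optimal ride $\pi$ visits $L$ and $R$ and stays between them. By symmetry, assume that $\pi_i=L$ and $\pi_{i_0}=R$ with $i\leq i_0$. Let $i_1\geq i_0$ be a time step where $\pi[i_0,\len(\pi)]$ attains its minimum. Let $i_2\geq i_1$ be one where $\pi[i_1,\len(\pi)]$ attains its maximum. Then $\sigma_0=\pi[i,i_0]$, $\sigma_1=\pi[i_0,i_1]$ and $\sigma_2=\pi[i_1,i_2]$ are sweeps, and each contains every node that is visited after it.

We claim that $\pi[1,i_2]$ already satisfies every request $(a,b,c)$. Suppose that $c$ is matched after $i_2$, and move its match into $\sigma_2$. This keeps the order unless $b$ is matched after $i_1$, in which case we move $b$ into $\sigma_1$. This in turn keeps the order unless $a$ is matched after $i_0$, in which case we move $a$ into $\sigma_0$.

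So the part after $i_2$ can be replaced by the direct path to $t_0$, which leaves three sweeps after $\sigma_0$. The same argument, applied to the reversed ride and the reversed requests, leaves three sweeps before $\sigma_0$.
\end{proof}

\begin{theorem}\label{thm:path}
An optimal ride for a 3-stop scenario on a path with $n$ nodes can be computed with $O(n^7)$ arithmetic operations.
\end{theorem}

\begin{proof}
There are $O(n^4)$ plans of the form given by Lemma~\ref{lem:seven}. In each of them $I_4$ contains all stops, so every request has $p\leq4\leq q$. If $p<4<q$, the request is always satisfied. Hence every edge of the conflict graph has exactly one end of the form $(4,e)$, and the graph is bipartite.

The graph has $O(n)$ vertices. Each of the $O(n^3)$ requests contributes at most an interval of forced vertices or a rectangle of the adjacency matrix, so the graph is built in $O(n^3)$ operations using prefix sums. The minimum cut takes $O(n^3)$ operations as well. By Fact~\ref{fact:cover}, the cheapest ride found over all plans is optimal.
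\end{proof}

\section{Optimal Rides on Fixed Topologies}\label{sec:topologies}

Let $G$ have a topology with $k$ edges. Both steps of the path algorithm relied on a sweep containing all the stops, and there need not be one now. We first bound the number of sweeps by an exchange argument, and then show how to make the conflict graph bipartite.

\subsection{From Rides to Short Plans}

Call $s_0$, $t_0$ and all nodes of degree other than 2 \emph{junctions}. They cut $G$ into at most $k+2$ paths and cycles. On each of these cycles, declare one more node a junction. The edges are now partitioned into $\kappa\leq2k+4$ \emph{corridors}, which are paths between two distinct junctions with no junction inside.

Cut a feasible ride $\pi$ at every visit to a junction, and call the pieces \emph{moves}. A move stays in one corridor. It is a \emph{crossing} if it ends at the opposite junction, and an \emph{excursion} if it returns to its start. Its \emph{gate} is its first step, viewed as an ordered pair of nodes, so there are $2\kappa$ gates. Crossings with the same gate visit the same nodes, and excursions with the same gate visit nested sets of nodes.

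A move $\pi[i,i']$ is \emph{opening} if it visits a node outside $\pi[1,i]$, and \emph{closing} if it visits a node outside $\pi[i',\len(\pi)]$. It is \emph{plain} if it is neither. The \emph{label} of a move records its gate, whether it is a crossing, whether it is opening, and whether it is closing. There are at most $16\kappa$ labels.

\begin{fact}\label{fact:labels}
Let $\mu$ and a later move $\mu'$ have the same label. If they are opening, then they are excursions and $\nodes(\mu)\subsetneq\nodes(\mu')$. If they are closing, then they are excursions and $\nodes(\mu')\subsetneq\nodes(\mu)$.
\end{fact}

Indeed, in the first case $\mu'$ has a node outside $\mu$, and in the second case $\mu$ has a node outside $\mu'$. We also need a standard pigeonhole fact about words.

\begin{fact}\label{fact:words}
A word of length at least $11^K$ over $K\geq1$ letters contains eleven consecutive nonempty blocks that all have the same set of letters.
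\end{fact}

\begin{proof}
Cut the first $11^K$ letters into eleven blocks of equal length. Either each block contains all $K$ letters, which is always so for $K=1$, or induction applies to a block that misses a letter.
\end{proof}

The next lemma is the main structural result.

\begin{lemma}\label{lem:moves}
Every optimal ride for a 3-stop scenario has fewer than $11^{16\kappa}$ moves.
\end{lemma}

\begin{proof}
Suppose that an optimal ride $\pi$ has at least that many. By Fact~\ref{fact:words}, it has eleven consecutive blocks of moves with the same set $\Sigma$ of labels. Fix a label in $\Sigma$, and cut $\pi$ just before one move with this label in each of the blocks $1,3,5,7,9,11$. All six cuts are at the same junction $v$. We obtain
\[
\pi=\alpha\,P_1P_2P_3P_4P_5\,\beta,
\]
where each $P_i$ is a ride from $v$ to $v$ whose set of labels is exactly $\Sigma$. Write $Q=P_2P_3P_4$. Throughout the proof, labels refer to $\pi$.

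Let $P_2^-$ and $P_4^-$ be $P_2$ and $P_4$ with their plain excursions removed. For each label of a plain excursion in $\Sigma$, pick a move of $Q$ with this label whose set of nodes is largest. Insert it into $P_1$ just before a move with the same label. Let $P_1^+$ be the result of these insertions, and define the ride
\[
\pi'=\alpha\,P_4^-\,P_1^+\,P_5\,P_2^-\,\beta .
\]
Each move of $\pi$ is used at most once in $\pi'$, and some move is not used. Indeed, for the label of a plain excursion, only one of at least three moves of $Q$ is kept. For any other label, the moves of $P_3$ are dropped. Thus $w(\pi')<w(\pi)$.

It remains to show that $\pi'$ is feasible. We use three inclusions:
\begin{align}
\nodes(\alpha P_1Q)&\subseteq\nodes(\alpha P_4^-),\label{eq:past}\\
\nodes(QP_5\beta)&\subseteq\nodes(P_2^-\beta),\label{eq:future}\\
\nodes(P_1QP_5)&\subseteq\nodes(P_1^+P_5).\label{eq:middle}
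\end{align}
For \eqref{eq:past}, a node of $P_1Q$ that is not in $\alpha$ is first visited by an opening move of $P_1Q$. By Fact~\ref{fact:labels}, the last move of $P_4$ with the same label visits it too, and that move is kept in $P_4^-$. Inclusion \eqref{eq:future} is symmetric, using the first closing move of $P_2$ with a given label. For \eqref{eq:middle}, consider a move of $Q$. If it is opening, its nodes lie in $P_5$, and if it is closing, they lie in $P_1$, again by Fact~\ref{fact:labels}. If it is a crossing, they lie in $P_1$. If it is a plain excursion, they lie in one of the inserted moves.

Now take a request $(a,b,c)$ and its matches in $\pi$. We distinguish where $b$ is matched.
\begin{itemize}
\item \emph{In $\alpha$.} Keep the matches of $a$ and $b$. Keep that of $c$ if it is in $\alpha$. Otherwise match $c$ in $P_1^+P_5\beta$, by \eqref{eq:middle}.
\item \emph{In $P_1$.} Keep the matches of $a$ and $b$, which is possible because $P_1$ is a subsequence of $P_1^+$. Keep that of $c$ if it is in $P_1$. Otherwise match $c$ in $P_2^-\beta$, by \eqref{eq:future}.
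\item \emph{In $Q$.} Match $a$ in $\alpha P_4^-$, $b$ in $P_1^+P_5$, and $c$ in $P_2^-\beta$, by \eqref{eq:past}, \eqref{eq:middle} and \eqref{eq:future}.
\item \emph{In $P_5$.} Keep the matches of $b$ and $c$. Keep that of $a$ if it is in $P_5$. Otherwise match $a$ in $\alpha P_4^-$, by \eqref{eq:past}.
\item \emph{In $\beta$.} Keep the matches of $b$ and $c$. Keep that of $a$ if it is in $\beta$. Otherwise match $a$ in $\alpha$ or in $P_1^+P_5$, by \eqref{eq:middle}.
\end{itemize}
So $\pi'$ is feasible, contradicting the optimality of $\pi$.
\end{proof}

A crossing is a sweep, and an excursion splits into two sweeps at a visit to its farthest node. Put $F=2\cdot11^{16\kappa}$, and call a plan \emph{short} if it has at most $F$ routes, each contained in a corridor. By Lemmas~\ref{lem:moves} and~\ref{lem:normal}, some optimal ride has the form $\pi(Z)$ for a short plan.

\subsection{From Short Plans to Minimum Cuts}

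Fix a short plan. Its \emph{anchors} are the junctions and the ends of its routes. There are at most $A=2\kappa+F+1$ of them. The two edge sets in \eqref{eq:choice} form paths that end in $b$. A choice is \emph{anchored} if one of these paths contains an anchor, and it is \emph{local} otherwise.

\begin{lemma}\label{lem:bipartite}
The edges of the conflict graph that come from local choices form a bipartite graph.
\end{lemma}

\begin{proof}
Let $D$ be a path without anchors. It lies in the interior of one corridor. A route that meets $D$ lies in the same corridor and has no end in $D$, so it contains all of $D$.

Color a vertex $(j,e)$ white if $I_j$ is the first route containing $e$, and black otherwise. Consider a local choice $(a,b,c)$. If $e\in\back_p(a,b)$, then every route containing $e$ contains $a$. Since $I_p$ is the first route containing $a$, the vertex $(p,e)$ is white. If $e'\in\back_q(b,c)$, then every route containing $b$ contains $e'$. Since $b\in I_p$ and $p<q$, the vertex $(q,e')$ is black.
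\end{proof}

There may be many anchored choices, but they are all settled by the few reversals that touch an anchor. For each anchored choice, fix one demand whose path contains an anchor and call it \emph{primary}. A \emph{guess} is a tuple $(Y_1,\dots,Y_m)$, where $Y_j$ is the edge set of a union of at most $A$ subpaths of $I_j$.

\medskip
\noindent\textbf{Algorithm} \textsc{RideOnTopology}. For each short plan that is not discarded, and for each guess:
\begin{enumerate}
\item Replace each anchored choice by a single demand. Use its primary demand $D\subseteq Z_j$ if $D\subseteq Y_j$, and its other demand otherwise.
\item Build the conflict graph of the local choices, with vertices forced by all the single demands.
\item Compute a lightest vertex cover $Z$ containing the forced vertices, and record $\pi(Z)$.
\end{enumerate}
Return the cheapest recorded ride.

\begin{theorem}\label{thm:main}
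For a 3-stop scenario $\R$ on a subdivision of a graph with $k$ edges, \textsc{RideOnTopology} computes an optimal ride in time $\|\R\|^{2^{O(k)}}$.
\end{theorem}

\begin{proof}
Step~1 only strengthens the conditions, so every recorded ride is feasible.

Let $\pi(Z^*)$ be an optimal ride with a short plan. Let $Y_j$ consist of the edges of those components of $(\nodes(I_j),Z_j^*)$ that contain an anchor. This is a guess. A subpath of $I_j$ that contains an anchor has all its edges in $Z_j^*$ if and only if it has all its edges in $Y_j$. So step~1 selects the primary demand exactly when $Z^*$ meets it. When it selects the other demand, $Z^*$ meets that one, by feasibility. Hence $Z^*$ is a candidate in step~3, and an optimal ride is recorded.

A route of a short plan is determined by a corridor and two nodes, so there are $n^{O(F)}$ short plans. Each has $n^{O(AF)}$ guesses. Each iteration takes polynomial time by Lemma~\ref{lem:bipartite}. The bound follows from $AF=2^{O(k)}$.
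\end{proof}

\section{Hardness on Trees with Few Leaves}\label{sec:lower}

We now show that the exponent in Theorem~\ref{thm:main} has the right form.

\begin{theorem}\label{thm:lower}
Computing an optimal ride for 3-stop scenarios
\begin{enumerate}
\item[(1)] is $\mathbf{NP}$-hard on weighted trees with $n$ nodes and $O(\log n)$ leaves;
\item[(2)] is $\mathbf{W[1]}$-hard on trees with unit costs, parameterized by the number of leaves;
\item[(3)] cannot be done in time $\|\R\|^{2^{o(k)}}$ on weighted subdivisions of trees with $k$ edges, unless $\mathbf{NP}\subseteq\mathbf{SUBEXP}$.
\end{enumerate}
\end{theorem}

All trees in this section have a root $\rho=s_0=t_0$. A \emph{trip} is the part of a ride between two consecutive visits to $\rho$. We first build a \emph{clock}, which uses $2d$ leaves to divide every cheap feasible ride into $2^d$ time slots. We then use the slots to store many variables on five further leaves.

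\subsection{The clock}

Fix integers $d\geq1$ and $B_{d+1}\geq0$. The latter is the budget reserved for the rest of the tree. The \emph{ticks} are $0,\dots,2^d$. Ticks $0$ and $2^d$ have level 0. For $1\leq i\leq d$, the ticks of level $i$ are the $n_i=2^{i-1}$ odd multiples of $2^{d-i}$. For such a tick $\tau$, the ticks $\tau^\pm=\tau\pm2^{d-i}$ are consecutive among those of level less than $i$.

Let $\tau_1<\dots<\tau_{n_i}$ be the ticks of level $i$. \emph{Fork} $i$ consists of an edge $\{\rho,c_i\}$ and two paths
\[
c_i,f_{\tau_1},f_{\tau_2},\dots,f_{\tau_{n_i}}
\qquad\text{and}\qquad
c_i,g_{\tau_{n_i}},\dots,g_{\tau_2},g_{\tau_1}.
\]
For each tick $\tau$ of level $i$, the subtree spanned by $\rho,f_\tau,g_\tau$ has $n_i+2$ edges. A \emph{$\tau$-trip} is a trip that traverses each of these edges twice and no other edge. All edges of fork $i$ cost $u_i$, where for $i=d,\dots,1$ we set
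\[
u_i=1+B_{i+1}+\dots+B_{d+1},\qquad B_i=2n_i(n_i+2)\,u_i .
\]
Thus $B_i$ is the cost of one $\tau$-trip for each tick of level $i$. The total budget $B=B_1+\dots+B_{d+1}$ satisfies
\begin{equation}\label{eq:budget}
1+B=(1+B_{d+1})\prod_{i=1}^d\bigl(1+2n_i(n_i+2)\bigr)=(1+B_{d+1})\,2^{O(d^2)}.
\end{equation}
Put $f_0=g_{2^d}=\rho$. The \emph{clock requests} are $(f_{\tau^-},f_\tau,g_{\tau^+})$ and $(f_{\tau^-},g_\tau,g_{\tau^+})$, for $0<\tau<2^d$.

\begin{lemma}\label{lem:clock}
Let $G$ consist of the $d$ forks and any further subtrees attached to $\rho$. Let $\pi$ be a ride from $\rho$ to $\rho$ that costs at most $B$ and satisfies the clock requests. Then its trips into the forks are $\lambda_1,\dots,\lambda_{2^d-1}$, in this order, where $\lambda_\tau$ is a $\tau$-trip. Moreover, $\lambda_\tau$ contains the first visit to $f_\tau$ and the last visit to $g_\tau$.
\end{lemma}

\begin{proof}
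Let $\lambda_0$ and $\lambda_{2^d}$ denote the first and the last time step. We prove the statement for forks $1,\dots,i$ and their ticks, by induction on $i$. There is nothing to prove for $i=0$.

Let $\tau$ have level $i$. By induction, the first visit to $f_{\tau^-}$ is in $\lambda_{\tau^-}$ and the last visit to $g_{\tau^+}$ is in $\lambda_{\tau^+}$. So $\pi$ visits both $f_\tau$ and $g_\tau$ in the gap between $\lambda_{\tau^-}$ and $\lambda_{\tau^+}$. In this gap, it traverses each edge of the subtree spanned by $\rho,f_\tau,g_\tau$ at least twice. Different ticks of level $i$ have disjoint gaps, so these traversals cost $B_i$.

The earlier forks cost $B_1+\dots+B_{i-1}$. By the choice of $u_i$, one more traversal of an edge of fork $i$ would exceed $B$. Hence fork $i$ is entered exactly once in each gap, by a $\tau$-trip $\lambda_\tau$, and at no other time. The nodes $f_\tau$ of this fork get deeper as $\tau$ grows, so no earlier trip reaches $f_\tau$. The nodes $g_\tau$ get shallower, so no later trip reaches $g_\tau$.
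\end{proof}

Conversely, making one $\tau$-trip for each $\tau$ in increasing order satisfies the clock requests. On the clock alone, whose topology has $3d$ edges, every optimal ride therefore makes $2^d-1$ trips. So the bound in Lemma~\ref{lem:moves} has to be exponential, independently of any complexity assumption.

\subsection{The reduction}

We reduce from deciding whether a graph $\hat G$ with $\nu$ vertices has a clique of size $r$, where $2\leq r\leq\nu$. This problem is $\mathbf{NP}$-hard, and it is $\mathbf{W[1]}$-hard in $r$~\cite{DF}.

\paragraph{Constraints.}
We use the grid tiling encoding due to Marx~\cite{Marx}. Each cell of an $r\times r$ grid must hold an ordered pair of vertices, equal for diagonal cells and adjacent for all other cells. Neighboring cells in a row must agree on the first vertex, and neighboring cells in a column must agree on the second. Such a filling exists if and only if $\hat G$ has an $r$-clique.

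Number the $m=r^2$ cells row by row. Identify the pairs of vertices with $0,\dots,D-1$, where $D=\nu^2$. Cell $j$ gets two variables $x_j,z_j\in\{0,\dots,D-1\}$. For $\delta\in\{0,1,r\}$ and $1\leq j\leq m-\delta$, there is a \emph{constraint} $(\delta,j)$ on $(x_j,z_{j+\delta})$:
\begin{itemize}
\item for $\delta=0$, the two values are equal and allowed in cell $j$;
\item for $\delta=1$, they agree on the first vertex, unless $j$ ends a row, in which case nothing is required;
\item for $\delta=r$, they agree on the second vertex.
\end{itemize}
The constraints are simultaneously satisfiable if and only if there is an $r$-clique. Let $M$ be their number, and let $S=2(D-1)M$. Define
\[
\varphi_{\delta,j}(x,z)=2(D-1)-x-z+
\begin{cases}0&\text{if $(x,z)$ satisfies constraint $(\delta,j)$,}\\ 1&\text{otherwise.}\end{cases}
\]
This function takes values in $\{0,\dots,2D-1\}$ and is nonincreasing in both arguments. An assignment satisfies all constraints if and only if
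\begin{equation}\label{eq:sum}
\sum_{(\delta,j)}\bigl(x_j+z_{j+\delta}+\varphi_{\delta,j}(x_j,z_{j+\delta})\bigr)\leq S .
\end{equation}

\paragraph{Legs.}
Attach to $\rho$ five paths $\X,\Z,\Y_0,\Y_1,\Y_r$, called \emph{legs}. Each is divided into $m+1$ \emph{blocks} of consecutive nodes.
\begin{itemize}
\item On $\X$ and $\Z$, the blocks have $D$ nodes and are numbered $1,\dots,m+1$ \emph{away from} the root.
\item On each $\Y_\delta$, the blocks have $2D$ nodes and are numbered $1,\dots,m+1$ \emph{towards} the root.
\end{itemize}
Within every block, the nodes have \emph{offsets} $0,1,\dots$, increasing away from the root. We write $\X(j)$ for block $j$ of $\X$, $\X(j,x)$ for its node of offset $x$, and $\X^+(j,x)$ for the next node on the leg, which may lie in the next block. The same notation applies to the other legs.

The edge that enters a block from the side of the root is \emph{heavy} and costs $2S+1$. For $j\leq m$, each edge inside $\X(j)$ costs the number of constraints involving $x_j$, and each edge inside $\Z(j)$ costs the number of constraints involving $z_j$. All other edges inside blocks cost 1.

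\paragraph{Schedule.}
The \emph{schedule} is the following list of blocks:
\begin{itemize}
\item \emph{first half:} for $j=1,\dots,m+1$, the blocks $\X(j),\Y_0(j),\Y_1(j),\Y_r(j)$;
\item \emph{second half:} for $j=m+1,\dots,1$, the blocks $\Y_\delta(j-\delta)$ with $\delta\in\{0,1,r\}$ and $\delta<j$, followed by $\Z(j)$.
\end{itemize}
It has $T\leq8(m+1)$ entries. Let $b_t$ be the node of offset 0 in the $t$-th entry. Attach to $\rho$ a clock with
\[
d=\lceil\log_2T\rceil,\qquad B_{d+1}=2\sum_{t=1}^T\mathrm{dist}(\rho,b_t)+2S .
\]

\paragraph{Requests.}
In addition to the clock requests, there are \emph{slot requests} $(f_{t-1},b_t,g_t)$ for $1\leq t\leq T$. For every constraint $(\delta,j)$ and all $x,z\in\{0,\dots,D-1\}$, there is also the \emph{value request}
\begin{equation}\label{eq:value}
\bigl(\ \X^+(j,x),\ \ \Y_\delta(j+1,\varphi_{\delta,j}(x,z)),\ \ \Z^+(j+\delta,z)\ \bigr).
\end{equation}

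\begin{lemma}\label{lem:reduction}
The constraints are simultaneously satisfiable if and only if there is a feasible ride of cost at most $B$.
\end{lemma}

\begin{proof}
($\Rightarrow$) Take a satisfying assignment. For each entry of the schedule, make a trip straight to one node of its block and back. For $j\leq m$, the trips for $\X(j)$ and $\Z(j)$ turn at offsets $x_j$ and $z_j$. For each constraint $(\delta,j)$, the first-half trip for $\Y_\delta(j+1)$ turns at offset $\varphi_{\delta,j}(x_j,z_{j+\delta})$. All other trips turn at offset 0. Make the $\tau$-trips in increasing order, placing the trip for entry $t$ between ticks $t-1$ and $t$. By \eqref{eq:sum}, the cost is at most $B$. The clock requests and the slot requests are satisfied.

Consider a value request \eqref{eq:value}. Its first stop is visited by the trip for $\X(j+1)$, and its last stop by the trip for $\Z(j+\delta+1)$. Its middle stop is visited by both trips for $\Y_\delta(j)$, as they run through all of $\Y_\delta(j+1)$. There are three cases.
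\begin{itemize}
\item If $x<x_j$, use the trips for $\X(j)$, for $\Y_\delta(j)$ in the first half, and for $\Z(j+\delta+1)$.
\item If $z<z_{j+\delta}$, use the trips for $\X(j+1)$, for $\Y_\delta(j)$ in the second half, and for $\Z(j+\delta)$.
\item Otherwise $\varphi_{\delta,j}(x,z)\leq\varphi_{\delta,j}(x_j,z_{j+\delta})$. Use the trips for $\X(j+1)$, for $\Y_\delta(j+1)$ in the first half, and for $\Z(j+\delta+1)$.
\end{itemize}

($\Leftarrow$) Take a feasible ride of cost at most $B$. By Lemma~\ref{lem:clock}, it spends at most $B_{d+1}$ on the legs. By the same lemma and the slot requests, for each $t$ some trip between $\lambda_{t-1}$ and $\lambda_t$ reaches $b_t$. Going to these nodes and back leaves at most $2S$, which does not pay for another traversal of a heavy edge. So these $T$ trips are the only trips into the legs, they follow the schedule, and none goes beyond its block.

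For $j\leq m$, let $x_j$ and $z_j$ be the largest offsets that the trips for $\X(j)$ and $\Z(j)$ reach in their blocks. For each constraint, let $y_{\delta,j}$ be the largest offset reached in $\Y_\delta(j+1)$ by the two trips for that block. The costs inside the blocks give
\[
\sum_{(\delta,j)}(x_j+z_{j+\delta}+y_{\delta,j})\leq S .
\]

Consider the value request of $(\delta,j)$ with $x=x_j$ and $z=z_{j+\delta}$. Its first stop is not visited before the trip for $\X(j+1)$, and its last stop is not visited after the trip for $\Z(j+\delta+1)$. Between these two trips, every trip into $\Y_\delta$ is for a block numbered at least $j+1$. Those for blocks numbered above $j+1$ turn before reaching $\Y_\delta(j+1)$. So the middle stop is visited by one of the two trips for $\Y_\delta(j+1)$, and $y_{\delta,j}\geq\varphi_{\delta,j}(x_j,z_{j+\delta})$. Hence \eqref{eq:sum} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
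The tree has $2d+5$ leaves, and it is a subdivision of a tree with $k=3d+5$ edges, where $d=2\log_2r+O(1)$. The numbers of nodes and requests, and the value $B_{d+1}$, are polynomial in $\nu$. By \eqref{eq:budget}, all costs are integers bounded by $2^{O(\log^2r)}\nu^{O(1)}$.

With costs in binary, the reduction takes polynomial time. Since $n\geq2^d$, Lemma~\ref{lem:reduction} gives (1). Applying Fact~\ref{fact:unit} yields a tree with unit costs, the same number of leaves, and $2^{O(\log^2r)}\nu^{O(1)}$ nodes. This is a parameterized reduction, which gives (2). Finally, $k=O(\log\nu)$. An algorithm as in (3) would therefore solve the clique problem in time $2^{\nu^{o(1)}}$, which implies $\mathbf{NP}\subseteq\mathbf{SUBEXP}$.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Vehicles of Bounded Capacity.}
With unit capacity and no intermediate drops, single-vehicle routing is the stacker crane problem. It is polynomial on paths and cycles~\cite{AtK} and $\mathbf{NP}$-hard on trees~\cite{FrG}. Chen, Shi and Xu~\cite{CSX} solved it in near-linear time on the subdivisions of any fixed graph, and we take the notion of a fixed topology from their work. Their algorithm rests on a proximity theorem for circulations, which plays no role here. With larger finite capacities and no drops, the problem is $\mathbf{NP}$-hard already on paths~\cite{Guan}.

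\paragraph{Vehicles of Unlimited Capacity.}
For two stops, de Paepe et al.~\cite{dP} showed that closed rides on the line can be optimized in polynomial time. The closest work to ours is that of Fanelli and Greco~\cite{FG}, who allow arbitrary $s_0$ and $t_0$. For $h$ requests, they obtain time $O(h\log h+n)$ on paths and polynomial time on cycles. Normal sweeps come from their outer case, and Lemma~\ref{lem:seven} is a three-stop counterpart of their canonical rides. For two stops their algorithms are much faster than ours. With a third stop, a request can be served by a reversal in either of two sweeps, which is what leads to minimum cuts. Table~\ref{tab:summary} places our results next to theirs.

\begin{table}[h]
\centering\small
\begin{tabular}{|l||c|c|c|}
\hline
 & \emph{two stops} & \emph{three stops} & \emph{four stops}\\
\hline\hline
\textbf{paths and cycles} & in $\mathbf{P}$~\cite{FG} & in $\mathbf{P}$ (Thms.~\ref{thm:path}, \ref{thm:main}) & $\mathbf{NP}$-hard (Thm.~\ref{thm:four})\\
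\textbf{each fixed topology} & in $\mathbf{P}$ (Thm.~\ref{thm:main}) & in $\mathbf{P}$ (Thm.~\ref{thm:main}) & $\mathbf{NP}$-hard (Thm.~\ref{thm:four})\\
\textbf{all trees} & $\mathbf{NP}$-hard~\cite{FG} & $\mathbf{NP}$-hard~\cite{FG} & $\mathbf{NP}$-hard~\cite{FG}\\
\hline
\end{tabular}
\caption{One vehicle of unlimited capacity, by maximum number of stops per request.}\label{tab:summary}
\end{table}

\paragraph{Precedence Constraints and Supersequences.}
A feasible ride is a common supersequence of the requests. Without an underlying graph, finding a shortest common supersequence is $\mathbf{NP}$-hard for strings of length two over an unbounded alphabet~\cite{Tim}. This corresponds to rides on stars with many leaves. Charikar et al.~\cite{CMRS} studied the traveling salesman problem with partially ordered tasks in a metric space, and derived inapproximability results from the supersequence problem. Beisegel, Ratajczak and Scheffler~\cite{BRS} studied Hamiltonian paths under partial orders, where nodes cannot be revisited. We are not aware of earlier work locating the height at which the problem with revisits becomes hard on the line or on another fixed topology.

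\section{Conclusion}\label{sec:conclusion}

For one vehicle of unlimited capacity, the boundary between polynomial time and $\mathbf{NP}$-hardness lies between three and four stops on every fixed topology. With three stops, the size of the topology affects the degree of the polynomial, and it must do so exponentially unless $\mathbf{NP}\subseteq\mathbf{SUBEXP}$.

The constants in Theorem~\ref{thm:main} are very large, even for cycles, and we have not tried to match them with those of the lower bound. It would be useful to know whether three stops can be handled in near-linear time on paths and cycles. For four stops, Theorem~\ref{thm:four} rules out an approximation scheme unless $\mathbf{P}=\mathbf{NP}$, and the best achievable ratio on paths remains to be determined.

\end{document}
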